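# ESTIMATION OF A CENTER OF SYMMETRY BY OBSERVATIONS WITH AN UNKNOWN SMOOTHER ADMIXTURE

Claude

*Autonomous unpublished manuscript*

A sample is drawn from a mixture of a symmetric primary component and an admixture. The mixing probability and both densities are unknown. We assume that the densities are bounded, that the primary component has weight bounded away from zero, exponentially bounded tails and $L_2$-smoothness exactly $\beta$, and that the admixture has smoothness at least $\gamma$. In such a class, with a sufficiently large class constant, the center is identifiable if and only if $\gamma>\beta$, and we find its minimax rate of estimation for all $0<\beta<\gamma$. One estimate, which uses none of the class parameters, attains all these rates within a factor $\ln^2N$.

2020 *Mathematics Subject Classification.* Primary 62G05; Secondary 62G20, 62C20.

*Key words and phrases.* Mixture, unknown admixture, center of symmetry, minimax rate, U-statistic.

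## 1. Introduction

Let $\xi_1,\dots,\xi_N$ be independent observations with the probability density function (pdf)

$$\psi(x)=pf(x-a)+(1-p)f_0(x).\tag{1}$$

Here the even pdf $f$ describes the primary component, $a$ is its center, $p$ is its weight, and $f_0$ is the pdf of the admixture. All four are unknown, and $f_0$ need not be symmetric.

With $f_0$ known, the model goes back to [1]. Sugakova estimated $a$ by estimating equations [2] and then recovered $f$ by a kernel method [3]. Knowledge of $f_0$ is needed already at the first step, where it makes the equations unbiased. Other papers allow an admixture that is known up to finitely many parameters [4, 5] or is a shift of the primary component [6–8]; see the survey [9]. In [10] the admixture is arbitrary, but the target is redefined as the largest symmetric part of $\psi$.

A smoother nonparametric nuisance has been allowed when the form of the signal is known: a Gaussian component in [11], a blurred jump in [12]. For an unknown symmetric shape without admixture, see [13] and, for rates faster than $N^{-1/2}$, [14, 15]. We know of no earlier minimax rates for $a$ when $f$ and $f_0$ are unrelated and both nonparametric.

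Our purpose is to replace knowledge of the admixture by the assumption that it is smoother than the primary component. We work with bounded densities, and with a primary component of non-vanishing weight, exponentially bounded tails and exact finite smoothness. We show that any positive gap in smoothness identifies $a$, and we determine the exact order of the minimax error. There are four power regimes and two logarithmic boundary cases. In two regimes, ignorance of the admixture does not affect the rate. In the third, ignorance of the primary shape does not affect it. In the fourth, the lower bound comes from the two unknown functions together.

Several tools are borrowed. Tails of characteristic functions are compared in [4, 11], and quadratic Fourier contrasts for symmetry appear in [8, 16]. Our selection rule is the intersection-of-intervals form [18] of Lepski's method [17]. The lower bound uses random signs and a cell-by-cell Hellinger bound in the spirit of [19].

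## 2. Statement of the Problem

Write $g^*(\omega)=\int e^{i\omega x}g(x)\,dx$. By (1),

$$\psi^*(\omega)=pf^*(\omega)e^{i\omega a}+(1-p)f_0^*(\omega).$$

The function $f^*$ is real, but its sign is unknown and may change erratically. Squaring removes the sign. Where the admixture is negligible, $\psi^*(\omega)^2$ has argument $2\omega a$, so weak contributions of many frequencies can be added.

An unbiased estimate of $\psi^*(\omega)^2$ is

$$Z_N(\omega)=\frac1{N(N-1)}\sum_{l\ne l'}e^{i\omega(\xi_l+\xi_{l'})}.$$

Put $w_k(x)=x^ke^{-x-1/x}$ for $x>0$, and

$$U_k(h,\alpha)=\int_0^\infty w_k(h\omega)Z_N(\omega)e^{-2i\omega\alpha}\,d\omega.\tag{2}$$

The relation $\operatorname{Im}U_0(h,\alpha)=0$ is an estimating equation based on an odd function of $\xi_l+\xi_{l'}-2\alpha$. A small bandwidth $h$ suppresses the admixture but creates false roots. We therefore follow the correct root through the bandwidths $h_j=2^{-j}$.

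Let $N\ge16$, $\tau=\ln N$, $j_0=\lceil\log_2\ln\tau\rceil$ and $j_1=\lceil\log_2\tau\rceil$. Let $\hat a_{j_0}$ be the smallest maximizer of $\operatorname{Re}U_0(1/\tau,\alpha)$ over $\alpha\in\mathbb R$. It exists because this is a nonzero Schwartz function of $\alpha$ with zero integral. For $j>j_0$ put

$$\hat m_j=\operatorname{Re}U_1(h_j,\hat a_{j-1}),\qquad 
\hat a_j=\hat a_{j-1}+h_j\left[\frac{\operatorname{Im}U_0(h_j,\hat a_{j-1})}{2\hat m_j}\right]_{-1}^{1}.\tag{3}$$

The brackets mean truncation to $[-1,1]$. If $\hat m_j\le0$, we set $\hat a_j=\hat a_{j-1}$.

To choose the bandwidth from the data, define

$$\hat\sigma_j=\frac1{\sqrt{N\hat m_j}}+\frac1{N\hat m_j\sqrt{h_j}},\qquad 
I_j=\{\alpha:|\alpha-\hat a_j|\le\tau h_j\hat\sigma_j\},$$

with $\hat\sigma_j=\infty$ if $\hat m_j\le0$. Let $\hat J$ be the first $j\ge j_1$ such that $\hat\sigma_j\ge1/\tau$ or $h_j\le N^{-2}$. Take the smallest $k\in[j_1,\hat J]$ for which $I_k\cap\dots\cap I_{\hat J}$ is nonempty. The adaptive estimate $\tilde a_N$ is the point of this intersection nearest to $\hat a_{\hat J}$.

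## 3. Main results

Let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$, and put

$$T_g(\Omega)=\Big(\frac1{2\pi}\int_{|\omega|>\Omega}|g^*(\omega)|^2d\omega\Big)^{1/2}.$$

For $\beta,\gamma>0$ and $L\ge2$, let $\mathcal P=\mathcal P(\beta,\gamma,L)$ be the class of all $(a,p,f,f_0)$ with $a\in\mathbb R$ that satisfy the following assumptions.

(i) Assumptions on the weight and the size of the densities:

$$1/L\le p\le1,\qquad f(x)=f(-x)\le Le^{-|x|/L},\qquad f_0(x)\le L.$$

(ii) Assumption on the smoothness of the primary component:

$$L^{-1}\Omega^{-\beta}\le T_f(\Omega)\le L\Omega^{-\beta},\qquad\Omega\ge1.$$

(iii) Assumption on the smoothness of the admixture:

$$T_{f_0}(\Omega)\le L\Omega^{-\gamma},\qquad\Omega\ge1.$$

*Remark* 3.1. Assumption (ii) is an $L_2$ form of the self-similarity condition used for confidence bands [20]. It holds with $\beta=1/2$ for the uniform pdf, with $\beta=3/2$ for the Laplace pdf, and with $\beta=s+1/2$ for the pdf proportional to $(1-x^2)_+^s$, $s>0$. It also admits densities that are irregular on whole intervals. It excludes a Gaussian primary component.

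The letters $c,C$ denote positive constants that do not depend on $N$ or on the element of $\mathcal P$. The sign $\asymp$ means two-sided bounds with such constants.

For $\delta=\gamma-\beta>0$, define a rate $r_N$ and a bandwidth $h^\circ$ as follows.

| Case | Range | $r_N$ | $h^\circ$ |
|---|---|---|---|
| A | $\beta<1/4$ | $N^{-2/(4\beta+1)}$ | $N^{-2/(4\beta+1)}$ |
| B | $1/4<\beta<1,\ \delta>1/2$ | $N^{-3/(4\beta+2)}$ | $N^{-1/(2\beta+1)}$ |
| C | $\beta>1/4,\ \delta\le1/2$ | $N^{-(1+\delta)/(\beta+\gamma+1/2)}$ | $N^{-1/(\beta+\gamma+1/2)}$ |
| D | $\beta>1,\ \delta>1/2$ | $N^{-(1+\delta)/(2\gamma)}$ | $N^{-1/(2\gamma)}$ |
| E1 | $\beta=1/4$ | $N^{-1}(\ln N)^{-1/2}$ | |
| E2 | $\beta=1,\ \delta>1/2$ | $(N\ln N)^{-1/2}$ | |

These cases cover all $0<\beta<\gamma$. In each of them

$$r_N\le N^{-c}N^{-1/(2\beta+1)}.\tag{4}$$

In cases A–D put $\bar a_N=\hat a_{J^\circ}$, where $J^\circ=\lceil\log_2(1/h^\circ)\rceil$. In cases E1 and E2 let $\bar a_N$ be the arithmetic mean of the $\hat a_j$ over

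$$\mathcal J=\{j:N^{-s_2}\le h_j\le N^{-s_1}\}.$$

Here $s_1<s_2$ are fixed points of the interval $(\max\{2/3,1/(1+\delta)\},1)$ in case E1, and of $(1/(2\gamma),1/3)$ in case E2.

**Theorem 3.1.** *Let $0<\beta<\gamma$ and $L\ge2$. Then*

$$\lim_{A\to\infty}\limsup_{N\to\infty}\ \sup_{\mathcal P}\mathbf P\{|\bar a_N-a|>Ar_N\}=0.$$

The next theorem shows that this rate cannot be improved.

**Theorem 3.2.** 1) *Let $0<\beta<\gamma$. There is $L_0=L_0(\beta,\gamma)$ such that, for $L\ge L_0$,*

$$\lim_{\varkappa\downarrow0}\liminf_{N\to\infty}\ \inf_{\hat a}\ \sup_{\mathcal P}\mathbf P\{|\hat a-a|\ge\varkappa r_N\}\ge\frac12,$$

*where the infimum is over all estimates.*

2) *In cases A, B, E1 and E2, this bound remains true when $p$ and $f_0$ are fixed at any admissible values and known. In case D, it remains true when $p=1/2$ and $f$ is a suitable fixed known pdf.*

3) *If $\gamma\le\beta$ and $\mathcal P$ is nonempty, then $a$ is not identifiable in $\mathcal P$.*

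*Remark* 3.2. For $\gamma>\beta$, we have $r_N=o(N^{-1/2})$ exactly when $\beta\le1$ and $\gamma>3\beta-3/2$. Thus for $\beta\le3/4$, an arbitrarily small gap in smoothness gives a rate faster than the parametric one. The exponent in case D has the same form as in the change-point problem [12]. The rates refer to the whole class, and particular shapes may permit faster ones.

**Theorem 3.3.** *For all $0<\beta<\gamma$ and $L\ge2$, the estimate $\tilde a_N$ satisfies*

$$\sup_{\mathcal P}\mathbf P\{|\tilde a_N-a|>r_N\ln^2N\}\to0.$$

Under a pointwise form of (iii), the same estimate gains almost half a derivative of admixture smoothness at almost every location.

**Theorem 3.4.** *Let $p,f,f_0$ be fixed and satisfy (i)–(iii) with $\gamma>\beta$, and let $|f_0^*(\omega)|=O(|\omega|^{-\gamma-1/2})$ as $|\omega|\to\infty$. Then, for Lebesgue almost every $a$ and every $\gamma'\in(\beta,\gamma+1/2)$,*

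$$\mathbf P\{|\tilde a_N-a|>r_N'\ln^2N\}\to0,$$

*where $r_N'$ is the rate for the pair $(\beta,\gamma')$.*

One may always take $\gamma'>\beta+1/2$ here, so that the pair $(\beta,\gamma')$ is outside case C.

In general, $p$ and $f$ are not identifiable, because a smooth bump symmetric about $a$ can be moved from one component to the other. What can be recovered is the upper envelope

$$s(x)=\min\{\psi(a+x),\psi(a-x)\}=pf(x)+(1-p)\min\{f_0(a+x),f_0(a-x)\}$$

of $pf$; compare [10]. It equals $pf$ when the admixture does not overlap its mirror image about $a$.

**Corollary 3.1.** *Let (i)–(iii) hold with $\beta<\min\{1,\gamma\}$. Let $\hat\psi_N$ be the kernel estimate of $\psi$ with bandwidth $N^{-1/(2\beta+1)}$, whose kernel is a bounded, compactly supported pdf. Then*

$$\hat s_N(x)=\min\{\hat\psi_N(\tilde a_N+x),\hat\psi_N(\tilde a_N-x)\}$$

*satisfies $\|\hat s_N-s\|=O_p(N^{-\beta/(2\beta+1)})$.*

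## 4. Proofs of results

Throughout, $N$ is large, $0<h\le1$, and integrals in $\omega$ are over $(0,\infty)$. Only the weights $w_0,\dots,w_3$ occur.

*Proof of Theorem 3.1.* Put $u=pf$, $v=(1-p)f_0$, and

$$M_k(h)=\int w_k(h\omega)u^*(\omega)^2d\omega,\qquad 
\sigma(h)=\frac1{\sqrt N\,h^{\beta}}+\frac1{Nh^{2\beta+1/2}},\qquad\sigma_j=\sigma(h_j).$$

Note that $2^\beta\le\sigma_{j+1}/\sigma_j\le2^{2\beta+1/2}$. We first check that

$$M_k(h)\asymp h^{2\beta},\qquad\int w_k(h\omega)|v^*(\omega)|^2d\omega\le Ch^{2\gamma}.\tag{5}$$

By (i), the upper bounds in (ii) and (iii) hold for all $\Omega>0$. Split the integrals over the intervals $(2^l/h,2^{l+1}/h]$, $l\in\mathbb Z$. The maximum of $w_k$ on $[2^l,2^{l+1}]$ decreases faster than any geometric sequence as $l\to\pm\infty$, which gives both upper bounds.

For the lower bound, choose $A$ with $L^2A^{-2\beta}\le L^{-2}/2$. By (ii), the integral of $(u^*)^2$ over $[1/h,A/h]$ is at least $ch^{2\beta}$, and $w_k$ is bounded away from zero on $[1,A]$. This proves (5).

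Now write $U_k=S_k+B_k+R_k$, where $R_k=U_k-\mathbf EU_k$ and

$$S_k(h,\alpha)=\int w_k(h\omega)(u^*)^2e^{2i\omega(a-\alpha)}d\omega,$$

$$B_k(h,\alpha)=\int w_k(h\omega)\big(2u^*e^{i\omega a}+v^*\big)v^*e^{-2i\omega\alpha}d\omega.\tag{6}$$

By (5) and the Cauchy–Schwarz inequality,

$$\sup_\alpha|B_k(h,\alpha)|\le Ch^{2\beta+\delta}.\tag{7}$$

**Lemma 4.1.** *If $W\in L_1(0,\infty)\cap L_2(0,\infty)$ and $V=\int WZ_N\,d\omega$, then*

$$\mathbf E|V-\mathbf EV|^2\le\frac CN\int|W\psi^*|^2d\omega+\frac C{N^2}\int|W|^2d\omega.$$

*Proof.* The variable $V$ is a U-statistic with kernel $G(x+y)$, where $G(x)=\int We^{i\omega x}d\omega$. Its first projection is $G_1(x)=\int W\psi^*e^{i\omega x}d\omega$. Hoeffding's variance formula gives

$$\mathbf E|V-\mathbf EV|^2\le\frac4N\mathbf E|G_1(\xi_1)|^2+\frac2{N(N-1)}\mathbf E|G(\xi_1+\xi_2)|^2.$$

The pdfs of $\xi_1$ and $\xi_1+\xi_2$ are bounded by $L$, so Plancherel's identity finishes the proof. □

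Lemma 4.1 and (5) give $\mathbf E|R_k(h,\alpha)|^2\le Ch^{4\beta}\sigma(h)^2$ for every $\alpha$. Since $\partial_\alpha R_k=-2ih^{-1}R_{k+1}$,

$$\sup_{|\alpha-a|\le h}|R_k(h,\alpha)|\le|R_k(h,a)|+2\int_{-1}^1|R_{k+1}(h,a+hy)|\,dy.\tag{8}$$

Define

$$\zeta_j=h_j^{-2\beta}\max_{k=0,1}\ \sup_{|\alpha-a|\le h_j}|R_k(h_j,\alpha)|.$$

Define $b_j$ in the same way with $B_k$ in place of $R_k$, and put $\rho_j=\zeta_j+b_j$. By (7) and (8),

$$\mathbf E\zeta_j^2\le C\sigma_j^2,\qquad b_j\le Ch_j^\delta.\tag{9}$$

**Lemma 4.2.** *With probability tending to one uniformly over $\mathcal P$, we have $|\hat a_{j_0}-a|\le C\tau^{-\delta/4}$.*

*Proof.* Let $h=1/\tau$. The variance of $Z_N(\omega)$ is at most $C/N$, so

$$\mathbf E\sup_\alpha|R_0(h,\alpha)|\le Ch^{-1}N^{-1/2}.$$

Together with (7), this shows that $\sup_\alpha|U_0-S_0|\le Ch^{2\beta+\delta}$ with probability tending to one. Put

$$D(z)=\int w_0(h\omega)(u^*)^2(1-\cos\omega z)\,d\omega,\qquad\hat z=2(\hat a_{j_0}-a).$$

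On the event just described, the maximizing property of $\hat a_{j_0}$ gives $D(\hat z)\le Ch^{2\beta+\delta}$.

The function $M_0(h)-D(z)$ is the convolution of $u$, $u$ and $h^{-1}K(\cdot/h)$, where $K(x)=\int_0^\infty w_0(y)\cos(xy)\,dy$ is a Schwartz function. By (i), the convolution of $u$ with itself is at most $Ce^{-|x|/(2L)}$. Therefore

$$|M_0(h)-D(z)|\le Ce^{-|z|/(4L)}+C\int_{|x|>|z|/(2h)}|K(x)|\,dx.$$

For $|z|\ge h^{-\delta/4}$ the right-hand side is $o(h^{2\beta})$, and hence $D(z)\ge ch^{2\beta}$.

If $\hat z\ne0$, put $n=\lceil h^{-\delta/4}/|\hat z|\rceil$. The inequality $|\sin nx|\le n|\sin x|$ gives

$$ch^{2\beta}\le D(n\hat z)\le n^2D(\hat z)\le Cn^2h^{2\beta+\delta}.$$

Thus $n\ge ch^{-\delta/2}$, which implies $|\hat z|\le Ch^{\delta/4}$. □

To analyze the recursion (3), put

$$x_j=\frac{\hat a_j-a}{h_j},\qquad\ell_j=\frac{\operatorname{Im}R_0(h_j,a)}{2M_1(h_j)}.$$

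Then $|\ell_j|\le C\zeta_j$.

**Lemma 4.3.** *There are $c_0,C_1>0$ such that, if $|x_{j-1}|\le c_0$ and $\rho_j\le c_0$, then $\hat m_j\asymp h_j^{2\beta}$ and*

$$|x_j-\ell_j|\le C_1(x_{j-1}^2+\rho_j^2+b_j),\qquad|x_j|\le C_1(x_{j-1}^2+\rho_j).\tag{10}$$

*Proof.* Let $y=(a-\hat a_{j-1})/h_j=-2x_{j-1}$ and $c_0\le1/2$, so that $|y|\le1$. At the point $(h_j,\hat a_{j-1})$, Taylor's formula gives

$$\operatorname{Im}S_0=2yM_1+O(|y|^3M_3),\qquad\operatorname{Re}S_1=M_1+O(y^2M_3).$$

Moreover, $|R_0(h_j,\hat a_{j-1})-R_0(h_j,a)|\le2|y|\zeta_jh_j^{2\beta}$. By (5),

$$\frac{\operatorname{Im}U_0}{2M_1}=y+\ell_j+O(|y|^3+|y|\zeta_j+b_j),\qquad\frac{\hat m_j}{M_1}=1+O(y^2+\rho_j).$$

For small $c_0$, the second ratio lies in $[1/2,3/2]$. The fraction in (3) then equals $y+\ell_j+O(y^2+\rho_j^2+b_j)$, and it is not truncated. Since $x_j$ is this fraction minus $y$, we obtain (10). □

Let $q=2^{-\delta-1}$. Choose $c_1,c_2\in(0,c_0]$ with $C_1c_1\le q$ and $C_1c_2\le c_1/2$, and consider the event

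$$\mathcal A_J=\{|x_{j_0}|\le c_1,\ \ \rho_j\le c_2\text{ for }j_0<j\le J\}.$$

Recall that $h_{j_0}\asymp1/\ln\tau$. Lemma 4.2, (9), Chebyshev's inequality and the geometric growth of $\sigma_j$ give

$$1-\mathbf P(\mathcal A_J)\le o(1)+C\sigma_J^2.\tag{11}$$

On $\mathcal A_J$, induction shows that $|x_j|\le q|x_{j-1}|+C_1\rho_j\le c_1$ for $j_0<j\le J$. Hence

$$|x_j|\le c_1q^{j-j_0}+C_1\sum_{i=j_0+1}^jq^{j-i}\rho_i.$$

For $j\ge j_1$ and large $N$, we have $q^{j-j_0}=(h_j/h_{j_0})^{1+\delta}\le h_j^\delta$. Also, $\sum_{i\le j}q^{j-i}h_i^\delta\le2h_j^\delta$. So on $\mathcal A_J$, for $j_1\le j\le J$,

$$|\hat a_j-a|\le Ch_j(h_j^\delta+\bar\zeta_j),\qquad\bar\zeta_j=\sum_{i=j_0+1}^jq^{j-i}\zeta_i.\tag{12}$$

By (9), $\mathbf E\bar\zeta_j^2\le C\sigma_j^2$.

*Cases B, C, D.* At $h=h^\circ$, the value $\sigma(h)$ equals, respectively,

$$2h^{1/2},\qquad h^{\delta/2+1/4}+h^\delta,\qquad h^\delta+h^{2\delta-1/2}.$$

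Thus in all three cases

$$(h^\circ)^\delta\le\sigma(h^\circ)\le2r_N/h^\circ\le2N^{-c}.\tag{13}$$

The assertion follows from (11) and (12) with $j=J=J^\circ$.

*Case A.* Here $\sigma_{J^\circ}\le C$. Fix $k$ and put $J=J^\circ-k$. By (11), $\mathcal A_J$ fails with probability at most $o(1)+C4^{-\beta k}$. On $\mathcal A_J$ we have $|\hat a_J-a|\le c_1h_J$, and the truncation in (3) gives $|\hat a_{J^\circ}-\hat a_J|\le h_J$. So $|\bar a_N-a|\le C2^kr_N$ on $\mathcal A_J$. Since $k$ is arbitrary, the assertion follows.

*Cases E1, E2.* Let $\nu=N^{-1}$ in case E1 and $\nu=N^{-1/2}$ in case E2. The set $\mathcal J$ has $n\asymp\ln N$ elements, and for $j\in\mathcal J$

$$\nu\le h_j\sigma_j\le2\nu,\qquad h_j^{1+\delta}\le\nu N^{-c},\qquad\sigma_j\le2N^{-c}.\tag{14}$$

With $J=\max\mathcal J$, we have $\mathbf P(\mathcal A_J)\to1$. On $\mathcal A_J$, (10) and (12) give

$$|\hat a_j-a-h_j\ell_j|\le Ch_j(h_j^\delta+\bar\zeta_{j-1}^2+\zeta_j^2),\qquad j\in\mathcal J.$$

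The right-hand side has mean at most $C\nu N^{-c}=o(r_N)$.

It remains to bound the average of the $h_j\ell_j$. It equals $\operatorname{Im}(V-\mathbf EV)$, where $V$ is as in Lemma 4.1 with

$$W(\omega)=\frac{e^{-2i\omega a}}n\sum_{j\in\mathcal J}\frac{h_jw_0(h_j\omega)}{2M_1(h_j)}.$$

Since $\sum_jw_0(h_j\omega)\le C$, the Cauchy–Schwarz inequality gives

$$|W(\omega)|^2\le Cn^{-2}\sum_{j\in\mathcal J}h_j^{2-4\beta}w_0(h_j\omega).$$

Lemma 4.1, (5) and (14) now yield

$$\mathbf E|V-\mathbf EV|^2\le Cn^{-2}\sum_{j\in\mathcal J}h_j^2\sigma_j^2\le C\nu^2/n\le Cr_N^2.\qquad\square$$

*Proof of Theorem 3.2.* For part 3, let $f$ satisfy (i) and (ii). If $\gamma\le\beta$, every shift of $f$ is an admissible admixture. Then $\frac12f(x)+\frac12f(x-1)$ has representations (1) with $a=0$ and with $a=1$.

For part 1, we compare $a=0$ with $a=t$, where $t=2\varkappa r_N$ and $\varkappa\le1/2$. The admixture will absorb the displacement of the coarse details of $f$. Random signs will hide the displacement of the fine details. The constants below do not depend on $\varkappa$ or $L$.

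Let $J_1$ be the largest integer with $t\le h_{J_1}^{1+\delta}$. Let $J_2$ be the smallest integer $j\ge J_1$ with $Nh_j^{2\beta+1}\le1$. By these definitions and (4), $t\le h_{J_2}/4$ for large $N$.

*Step 1. The primary component.* Fix an integer $m>\gamma+1$. By [21], there is a compactly supported $\phi\in C^m$, orthogonal to the polynomials of degree less than $m$, such that the functions $\phi_{jk}(x)=2^{j/2}\phi(2^jx-k)$ are orthonormal. We may assume that its support lies in $[0,2^{d-2}]$ for an integer $d\ge2$. Say that $(j,k)$ *lies in* an interval if that interval contains $2^{-j}[k,k+2^{d-2}]$. Put

$$\Phi_{jk}(x)=\varepsilon h_j^{\beta+1/2}\big(\phi_{jk}(x)+\phi_{jk}(-x)\big),$$

where $\varepsilon>0$ is a small constant.

For $d\le j<J_2+d$, let $g_j$ be the sum of the $\Phi_{jk}$ with $(j,k)$ lying in $[3/2,5/2]$.

Next, divide $(0,1]$ into cells $Q_l$ of length $h_{J_2}$. Let $\Gamma_l$ be the set of pairs $(j,k)$ with $j\ge J_2+d$ that lie in the middle half of $Q_l$. For each such $j$, there are $\asymp2^{j-J_2}$ of them. Take independent random variables $\eta_l$, uniform on $\{0,1\}$, and $e_{jk}$, uniform on $\{-1,1\}$. For $j\ge J_2+d$, put

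$$g_j=\sum_l\eta_l\sum_{k:(j,k)\in\Gamma_l}e_{jk}\Phi_{jk}.$$

Let $\bar f$ be an even pdf supported in $[-5,5]$ and equal to $1/8$ on $[-3,3]$, with $\sqrt{\bar f}\in C^\infty$. Define

$$f=\bar f+\sum_{j\ge d}g_j.$$

The supports at each level have bounded overlap, so

$$\|g_j^{(r)}\|_\infty+\|g_j^{(r)}\|\le C\varepsilon h_j^{\beta-r},\qquad-m\le r\le m.\tag{15}$$

Here negative orders denote compactly supported primitives. Fix $\varepsilon$ so that $\sum_j\|g_j\|_\infty\le1/16$. Then $f$ is a bounded even pdf supported in $[-5,5]$.

Summing the bounds $T_{g_j}(\Omega)\le\min\{\|g_j\|,\Omega^{-m}\|g_j^{(m)}\|\}$ gives $T_f(\Omega)\le C\Omega^{-\beta}$. Consequently, the part $f_\Omega$ of $f$ with frequencies in $[-\Omega,\Omega]$ satisfies $\|f_\Omega^{(m)}\|\le C\Omega^{m-\beta}$.

Let $\mathcal E$ be the event that at least a quarter of the $\eta_l$ equal one. Its probability tends to one. On $\mathcal E$ we have $\|g_j\|\asymp h_j^\beta$ for all $j\ge d$. By orthogonality, $m$ integrations by parts and (15),

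$$\|g_j\|^2=\langle f-f_\Omega,g_j\rangle+\langle f_\Omega,g_j\rangle\le T_f(\Omega)\|g_j\|+C(\Omega h_j)^{m-\beta}h_j^{2\beta}.$$

Given $\Omega\ge1$, choose $j$ with $A\Omega\le2^j<2A\Omega$, where $A\ge2^d$ is a sufficiently large constant. This gives $T_f(\Omega)\ge c\Omega^{-\beta}$. Thus, on $\mathcal E$, the pdf $f$ satisfies (i) and (ii) for all large $L$.

*Step 2. The admixture.* Let $\bar f_0\in C^\infty$ be a compactly supported pdf that is positive on $[-6,6]$. Put $F=\bar f+\sum_{d\le j<J_1+d}g_j$. For $\theta\in\{0,t\}$, take

$$a=\theta,\qquad p=\tfrac12,\qquad f_0=\bar f_0+F-F(\cdot-\theta).$$

By (15), $\|F-F(\cdot-t)\|_\infty\le Ct/h_{J_1}\to0$, so $f_0$ is a bounded pdf. For $j<J_1+d$ we have $t\le Ch_j^{1+\delta}$, and hence

$$T_{g_j-g_j(\cdot-t)}(\Omega)\le t\,T_{g_j'}(\Omega)\le Ch_j^\gamma\min\{1,(\Omega h_j)^{1-m}\}.$$

Since $m-1>\gamma$, summation over $j$ proves (iii) for large $L$. This fixes $L_0$. The pdf of the observations is

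$$\tfrac12\bar f_0+\tfrac12\pi_\theta,\qquad\text{where}\quad\pi_\theta=F+\sum_{j\ge J_1+d}g_j(\cdot-\theta).$$

*Step 3. The distance between the hypotheses.* Let $P_\theta$ be the law of a Poisson process with intensity $2N\pi_\theta$, averaged over $\eta$ and $e$. With probability $1-o(1)$ the process has at least $N$ points. Choose $N$ of them at random, and replace each, with probability $1/2$, by a draw from $\bar f_0$. This produces the sample of Step 2.

An estimate with error less than $t/2$ decides correctly between the two values of $\theta$. Therefore

$$\inf_{\hat a}\sup_{\mathcal P}\mathbf P\{|\hat a-a|\ge t/2\}\ge\frac{1-H}2-o(1),\qquad H^2=\int\big(\sqrt{dP_0}-\sqrt{dP_t}\big)^2.\tag{16}$$

The term $o(1)$ also accounts for the complement of $\mathcal E$.

Since $t\le h_{J_2}/4$, no shifted random term leaves its pair of cells. So under each $P_\theta$, the restrictions of the process to $\{|x|>1\}$ and to the sets $Q_l\cup(-Q_l)$ are independent. Hence $H^2$ is at most the sum of the corresponding squared distances.

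On $\{|x|>1\}$ the intensities are not random. For Poisson processes, the squared Hellinger distance is at most the squared $L_2$-distance between the square roots of the intensities. Where $\pi_0\ne\pi_t$, both are at least $1/16$. The contribution of this set is therefore at most

$$CNt^2\Big\|\sum_{J_1+d\le j<J_2+d}g_j'\Big\|^2\le CNt^2\sum_{J_1\le j<J_2}h_j^{2\beta-2}.\tag{17}$$

The last inequality holds because, for $i\le j$,

$$|\langle g_i',g_j'\rangle|=|\langle g_i'',g_j\rangle|\le C2^{i-j}h_i^{\beta-1}h_j^{\beta-1}.$$

Now fix $l$ and put $G_e=\sum_{\Gamma_l}e_{jk}\Phi_{jk}$. On $Q_l\cup(-Q_l)$, take the Poisson process of constant intensity $N/4$ as the reference law. Since $\int G_e=0$, the likelihood ratio is $(1+\Lambda_\theta)/2$, where

$$\Lambda_\theta=\mathbf E_e\prod_x\big(1+8G_e(x-\theta)\big)\ge0$$

and $x$ runs over the points of the process. Both likelihood ratios are at least $1/2$. So this pair of cells contributes at most $\mathbf E(\Lambda_0-\Lambda_t)^2$, with the expectation taken under the reference law.

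The identity $\mathbf E\prod_x(1+g(x))=\exp(\frac N4\int g)$ gives

$$\mathbf E\Lambda_\theta\Lambda_{\theta'}=\mathbf E_{e,e'}\exp\big(16N\langle G_e(\cdot-\theta),G_{e'}(\cdot-\theta')\rangle\big),$$

where $e'$ is an independent copy of $e$. Put

$$\lambda_j=32\varepsilon^2Nh_j^{2\beta+1},\qquad z_j=\langle\phi,\phi(\cdot-t/h_j)\rangle.$$

By orthogonality, $\mathbf E\Lambda_0^2=\mathbf E\Lambda_t^2=\prod_{\Gamma_l}\cosh\lambda_j$.

For the mixed moment, condition on all the products $e_{jk}e'_{jk}$. The off-diagonal terms of the scalar product then have mean zero. Jensen's inequality gives

$$\mathbf E\Lambda_0\Lambda_t\ge\prod_{\Gamma_l}\cosh(\lambda_jz_j).$$

We have $|z_j|\le1$, and $(\ln\cosh x)'\le x$ for $x\ge0$. Hence

$$\mathbf E(\Lambda_0-\Lambda_t)^2\le\exp\Big(\frac12\sum_{\Gamma_l}\lambda_j^2\Big)\sum_{\Gamma_l}\lambda_j^2(1-z_j^2).$$

Here $\sum_{\Gamma_l}\lambda_j^2\le CN^2h_{J_2}^{4\beta+2}\le C$, and

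$$1-z_j^2\le\|\phi-\phi(\cdot-t/h_j)\|^2\le C\min\{1,t/h_j\}^2.$$

Summing over the $2^{J_2}$ cells and adding (17), we obtain

$$H^2\le C\sum_{j\ge J_1}\min\{1,t/h_j\}^2\,\min\{Nh_j^{2\beta},\,N^2h_j^{4\beta+1}\}.\tag{18}$$

Indeed, the last minimum equals its first entry for $J_1\le j<J_2$ and its second entry for $j\ge J_2$.

*Step 4. Evaluation of (18).* In cases C and D we have $r_N=(h^\circ)^{1+\delta}$, so $h_{J_1}\le2h^\circ$. In the other cases we extend the sum to all $j\ge0$. Summation gives the following bounds for $H^2$.

- Case A: $CN^2t^{4\beta+1}\le C\varkappa^{4\beta+1}$.
- Case B: $Ct^2N(h^\circ)^{2\beta-2}\le C\varkappa^2$, since the terms decrease geometrically on both sides of $h^\circ$.
- Case C: $Ct^2N^2\sum_{j\ge J_1}h_j^{4\beta-1}\le Ct^2N^2(h^\circ)^{4\beta-1}\le C\varkappa^2$.
- Case D: $Ct^2N\sum_{j\ge J_1}h_j^{2\beta-2}\le Ct^2N(h^\circ)^{2\beta-2}\le C\varkappa^2$.
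- Case E1: $CN^2t^2\ln(1/t)\le C\varkappa^2$.
- Case E2: $CNt^2\ln N\le C\varkappa^2$.

Together with (16), this proves part 1.

We turn to part 2. In case D take $J_2=\infty$, so that every $g_j$ is nonrandom and $f$ does not depend on $N$. Only (17) remains, and this is the bound used for case D above.

In cases A, B, E1 and E2, put $J_1=0$ and $\pi_\theta=f(\cdot-\theta)$. For any known $p$ and $f_0$, a sample from (1) is again obtained by random replacement. The shift of $\bar f$ affects only the set $|x|>11/4$, where all the shifted $g_j$ vanish. It adds at most

$$2N\big\|\sqrt{\bar f}-\sqrt{\bar f(\cdot-t)}\big\|^2\le CNt^2\le C\varkappa^2$$

to $H^2$. The bounds of Step 4 for these cases did not use the value of $J_1$, so they still apply. □

*Proof of Theorem 3.3.* Let $J$ be the largest index with $\sigma_J\le\tau^{-3/4}$. Then $\sigma_J\asymp\tau^{-3/4}$ and $h_J>N^{-2}$. Consider the event

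$$|x_{j_0}|\le c_1,\qquad\zeta_j\le\tau^{2/3}\sigma_j\quad\text{for }j_0<j\le J.$$

By Lemma 4.2 and (9), it fails with probability at most $o(1)+CJ\tau^{-4/3}=o(1)$, uniformly over $\mathcal P$. We argue on this event.

For large $N$ it implies $\mathcal A_J$. By Lemma 4.3, $\hat\sigma_j\asymp\sigma_j$ for $j_0<j\le J$. Since $\sigma_{j_1}=o(1/\tau)$, it follows that

$$j_1<\hat J\le J,\qquad\sigma_{\hat J}\asymp1/\tau,\qquad h_{\hat J}\le N^{-c}.$$

Call an index $j\in[j_1,\hat J]$ *good* if $h_j^\delta\le\sigma_j$. The good indices form a nonempty segment ending at $\hat J$. For each of them, (12) gives

$$|\hat a_j-a|\le C\tau^{2/3}h_j\sigma_j\le\tau h_j\hat\sigma_j.$$

So all the intervals $I_j$ with good indices contain $a$. By construction, they then contain $\tilde a_N$ as well. Consequently,

$$|\tilde a_N-a|\le C\tau h_j\sigma_j\quad\text{for every good }j.\tag{19}$$

In cases B, C and D, the index $J^\circ$ is good by (13), and (19) gives the bound $C\tau r_N$. In cases E1 and E2, every $j\in\mathcal J$ is good by (14), and the bound is $C\tau^{3/2}r_N$.

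In case A take $j=\hat J$, and put $z=N^{-1}h_j^{-2\beta-1/2}$. Then $\sigma_j=z+z^{1/2}h_j^{1/4}$, so $z\asymp1/\tau$. Hence (19) gives the bound $Ch_j\le C\tau^{2/(4\beta+1)}r_N$.

In every case the bound is $o(\tau^2r_N)$. □

*Proof of Theorem 3.4.* Keep $u$ and $v$ fixed, and regard $b_j$ as a function of $a$. By (6),

$$B_k(h,a+hy)=\int w_k(h\omega)\big(2u^*v^*e^{-i\omega a}+(v^*)^2e^{-2i\omega a}\big)e^{-2i\omega hy}d\omega.$$

The additional assumption gives $w_k(h\omega)|v^*(\omega)|^2\le Ch^{2\gamma+1}$, with $C$ now depending on $f_0$. By Plancherel's identity in $a$ and (5),

$$\int_{\mathbb R}|B_k(h,a+hy)|^2da\le Ch^{2\beta+2\gamma+1}$$

for every $y$. Inequality (8) also holds for $B_k$, so $\int b_j^2\,da\le Ch_j^{2\delta+1}$.

Therefore, for each $\delta'<\delta+1/2$, the series $\sum_jh_j^{-2\delta'}b_j^2$ converges for almost every $a$. Let $\delta'$ increase to $\delta+1/2$ along a sequence. Outside one null set, we obtain $b_j\le C(a,\delta')h_j^{\delta'}$ for all $\delta'<\delta+1/2$.

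Lemma 4.2 and the first bound in (9) remain valid. In the rest of the proofs of (12) and Theorem 3.3, the smoothness of the admixture enters only through the bound on $b_j$. These proofs thus apply with $\delta'=\gamma'-\beta$ in place of $\delta$. □

*Proof of Corollary 3.1.* We have $T_\psi(\Omega)\le C\Omega^{-\beta}$. Since $\beta<1$, Plancherel's identity and summation over dyadic frequency intervals give $\|\psi(\cdot+t)-\psi\|\le C|t|^\beta$.

For the bandwidth $h=N^{-1/(2\beta+1)}$, the bias of $\hat\psi_N$ thus has norm at most $Ch^\beta$. Its integrated variance is at most $C/(Nh)=Ch^{2\beta}$. Finally,

$$\|\hat s_N-s\|\le2\|\hat\psi_N-\psi\|+C|\tilde a_N-a|^\beta,$$

and $\tilde a_N-a=o_p(h)$ by Theorem 3.3 and (4). □
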